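\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\one}{\mathbf 1}
\newcommand{\kk}{\mathbf k_*}
\newcommand{\yy}{\mathbf y}

\begin{document}

\title{A sharp depth threshold for quantum speedup\\ with the sparsified convolutional neural tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zlokapa, Neven and Lloyd proposed to train infinitely wide networks on $n$ examples in time $\polylog n$ by inverting a sparsified neural tangent kernel. We determine the depths at which their algorithm has an exponential speedup in the worst case. We treat circular convolutional networks with a dense or globally pooled readout and a normalized activation such as erf or ReLU. On $P\times P$ images with $P\le\polylog n$, there is an explicit critical depth $L_*$, about $1.375P$ for erf. At every depth between $C\log n$ and $L_*-C\log n$, we construct three-colour image datasets that meet all the requirements of the algorithm and whose predicted label is the outcome of a quantum circuit. Prediction is BQP-complete when the images are generated by a circuit. When they are stored in memory, it can require $n^{1-\zeta}$ classical queries for any fixed $\zeta>0$. Beyond depth $L_*+C\log(nP/\delta)$, the kernel of every $\delta$-separated dataset is nearly the identity, and classical sampling matches the algorithm's number of measurements.
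\end{abstract}

\maketitle
\setcounter{secnumdepth}{0}

Quantum algorithms solve linear systems in polylogarithmic time~\cite{hhl,cks}, provided that the matrix is sparse and well-conditioned and that input and output are cheap~\cite{aaronson}. An application must meet all of these demands and still be hard for a classical computer. This has been difficult to arrange in machine learning. Low-rank problems can be dequantized~\cite{tang}, and a fixed bounded kernel on independent samples has a condition number that grows at least linearly with the sample size~\cite{lowe}.

Zlokapa, Neven and Lloyd~\cite{znl} suggested that depth offers a way out. An infinitely wide network trained with squared loss has mean output
\begin{align}
\label{eq:pred}
f(x_*)=\kk^TK^{-1}\yy ,
\end{align}
where $K$ is the $n\times n$ neural tangent kernel (NTK) of the training set, $\kk$ lists the kernel between the test point and the training points, and $\yy\in\{\pm1\}^n$ lists the labels~\cite{jacot}. Building on Ref.~\cite{aak}, they showed that a fully-connected network has a well-conditioned, nearly sparse NTK at depth $L_{\rm conv}=8\log(n/\delta)/\mu$. Here $\delta$ measures the separation of the data and $\mu$ the nonlinearity of the activation. Their algorithm inverts a sparsified kernel $\tilde K$ and measures the sign of Eq.~\ref{eq:pred}. For convolutional networks they gave numerical evidence that the algorithm is efficient and that $\tilde K$ predicts better than the diagonal of $K$.

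The bound that conditions their kernel also puts it within $1/n$ of the identity, after rescaling. The hardness of general sparse inversion therefore says nothing about it. Ref.~\cite{znl} proves no classical lower bound, and it leaves open how much the sparsified kernel can gain over the diagonal one. A later assessment is sceptical of such speedups~\cite{gundlach}. Other results answer different questions: the lower bounds of Ref.~\cite{bis} for kernel regression are conditional and concern high precision, and the exponential advantage of Ref.~\cite{zhao} concerns memory. We know of no published dataset on which the algorithm satisfies its own requirements and provably outperforms classical computation.

Our main result supplies such datasets for convolutional networks and locates the depth at which they cease to exist. For $P\times P$ images, that depth is $L_*=P/(2v)$, where $v$ is an explicit speed determined by the activation. For $P\le\polylog n$, and with constants $c,C$ that depend only on the activation, there are three regimes.
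\begin{enumerate}
\item \emph{$L\le c\log n$.} Images with $d$ nonnegative channels have condition number at least $\sqrt n/d$, so the algorithm is inefficient when $d\le\polylog n$ (Lemma~\ref{lem:shallow}).
\item \emph{$C\log n\le L\le L_*-C\log n$.} On suitable datasets the algorithm runs in time $\polylog n$, including state preparation and readout, and its answer is the outcome of an arbitrary quantum circuit (Theorem~\ref{thm:hard}).
\item \emph{$L\ge L_*+C\log(nP/\delta)$.} On every $\delta$-separated dataset, a classical algorithm needs only as many random examples as the quantum algorithm needs measurements, up to a constant factor (Theorem~\ref{thm:easy}).
\end{enumerate}
When $\delta\ge1/\poly n$, only $O(\log n)$ layers separate the last two regimes, so the transition is sharp for $P\gg\log n$. All our hard instances have $L\ge L_{\rm conv}$, and images of side $O(\log n)$ suffice.

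Two classical ideas drive the proofs. The first is that the convolutional covariance recursion~\cite{xiao18,arora} has the form of a discrete Fisher--KPP equation, so a difference between two images spreads through the layers as a travelling front. The speeds of such fronts are well understood~\cite{weinberger,biggins}, and we obtain logarithmic precision with the cyclic-shift argument used for branching random walks~\cite{mcdiarmid}. Earlier work on deep convolutional kernels linearized the recursion about a fixed point~\cite{xiao18,xiao20}, and Ref.~\cite{tamai} studied the spread of differences numerically near the edge of chaos. The second idea is De Loera and Onn's discovery that three-way tables with prescribed line sums can express any linear program~\cite{deloera}. We adapt their gadget to a Feynman--Kitaev history state~\cite{kitaev} and control its condition number.

\section{Convolutional Neural Tangent Kernel Framework}

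An image $x$ assigns a unit vector $x(p)\in\mathbb R^d$ to each pixel $p\in\mathbb Z_P^2$, where $P$ is even. The network has $L$ layers of $3\times3$ convolutions with circular padding and standard Gaussian initial weights:
\begin{align}
h_0=x,\qquad h_l(a)=\frac1{\sqrt m}\,\sigma\Big(\frac13\sum_{\beta\in\{-1,0,1\}^2}W_{l,\beta}\,h_{l-1}(a+\beta)\Big).
\end{align}
Its output is $P^{-1}\sum_a o_a\cdot h_L(a)$, and the width $m$ tends to infinity. The readout weights $o_a$ are either independent (a dense readout) or shared (global average pooling). Our results hold for both.

As in Refs.~\cite{znl,aak}, the activation has mean zero and variance one on a standard Gaussian $X$, and $\mu=1-(\mathbb E[X\sigma(X)])^2$. We assume $0<\mu<1$ and mild regularity (Assumption~\ref{as:act}). Each layer amplifies a small difference between images by the factor $\chi=\mathbb E[\sigma'(X)^2]>1$ and spreads it over neighbouring pixels. Along the diagonal, the resulting front advances at speed
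\begin{align}
\label{eq:speed}
v=\max\{u\in[0,1]:2I(u)\le\log\chi\},\qquad I(u)=\sup_{t\in\mathbb R}\Big[tu-\log\frac{1+2\cosh t}{3}\Big].
\end{align}
The critical depth $L_*=P/(2v)$ is the time the front takes to cover the image from one pixel. Evaluating Eq.~\ref{eq:speed} gives $L_*\approx1.375P$ for normalized erf and $L_*\approx1.014P$ for normalized ReLU. Both are well beyond the depth $P/2$ at which every receptive field contains the whole image.

The algorithm of Ref.~\cite{znl} is efficient when four requirements hold. The kernel must be close to a sparse matrix with a given pattern, and it must be well-conditioned. Post-selection of the state $|k_*\rangle$ must succeed often. Finally, the overlap
\begin{align}
\omega=\frac{|\kk^TK^{-1}\yy|}{\|\kk\|\,\|K^{-1}\yy\|}
\end{align}
must not be small, since readout takes $O(1/\omega^2)$ measurements. We call an instance \emph{admissible} if it meets all four (Definition~\ref{def:adm}).

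\section{Quantum speedup below the critical depth}

We outline the construction here; the proofs are in Sections~\ref{sm:table} to~\ref{sm:complexity} of the Supplementary Information. The kernel is an average over output positions. A position contributes almost one if no difference between the two images has reached it, and almost zero once the front has passed. Just below $L_*$, two images can therefore have a large kernel only if their differences lie in a small region. Three such regions turn out to be enough for universal quantum computation.

We write three symbols $z_1,z_2,z_3$ into three regions of the image. Each region is out of reach of some output position, but every position is reached by at least two regions. Two images then interact only when they differ in one symbol, that is, when they lie on a common line of a three-way table. Let $J_j$ be the matrix that sums over lines in direction $j$. After each image is replaced by many variants, the relevant block of the kernel is close to
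\begin{align}
\label{eq:block}
G=R+W_1J_1+W_2J_2+W_3J_3 ,
\end{align}
where $R$ is bounded and the weights $W_j$ are large.

We do not know these weights exactly, and we do not need to. Suppose a table $\mathbf c$ has constant line sums in each direction. Then $\sum_jW_jJ_j\mathbf c$ is a constant vector for any weights. We choose the cells of the table so that $\mathbf c$ records the history of a quantum circuit, and we choose a test image that makes $\kk$ constant. It follows that $K^{-1}\kk$ is nearly proportional to $\mathbf c$, and the labels extract the output amplitude. Since $\kk$ is constant, post-selection costs almost nothing.

For images generated by a classical circuit, this makes admissible prediction BQP-complete. For images in memory, it gives an unconditional separation between $\polylog n$ quantum time and $n^{1-\zeta}$ classical queries (Corollary~\ref{cor:query}). In that separation only the training images vary: the labels, test image and sparsity pattern are fixed. The sparsified NTK always returns the network's label, while the diagonal NTK always returns $-1$. Thus sparsification can be essential to the prediction.

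\section{Classical algorithm above the critical depth}

Beyond $L_*$, every difference between two images reaches every output position. After $O(\log(nP/\delta))$ further layers we have $\|K-I\|\le1/n$. The prediction is then essentially the sum of $k(x_*,x_i)y_i$ over the training set. The ratio of the mean of these terms to their root mean square is essentially the overlap $\omega$, so $O(1/\omega^2)$ uniform samples determine the sign. This last step is standard inner product estimation, as in Ref.~\cite{tang}. It applies equally to the fully-connected networks of Ref.~\cite{znl} at depth $L_{\rm conv}$.

The two sides combine into a phase transition (Corollary~\ref{cor:phase}). Consider admissible, circuit-generated, $\delta$-separated instances with $P\ge\log^2(n/\delta)$ and $L=\lceil\lambda P\rceil$. Prediction is BQP-complete for $\lambda<1/(2v)$ and lies in BPP for $\lambda>1/(2v)$.

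\section{Outlook}

The sparsified NTK algorithm is as powerful as a general quantum computer over a range of depths whose upper end is set by the size of the image. Our examples are worst-case constructions. Their sparsity pattern is matched to the ordering of the examples, whereas the experiments of Ref.~\cite{znl} use a pseudorandom pattern, and we make no claim about natural images. As in that work, we ask for the sign of the mean output at infinite width and do not charge for loading data into memory. Our architecture also excludes the intermediate strided pooling used in those experiments. Such layers shrink the image while the front crosses it, and it would be interesting to find the critical depth in that case.

\newpage
\begin{center}
\textbf{\Large Supplementary information}
\end{center}
\setcounter{secnumdepth}{3}

\section{Properties of the convolutional neural tangent kernel}
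\label{sm:ntk}

\subsection{Preliminaries}

Logarithms are natural, matrix norms are spectral, and unspecified constants depend only on $\sigma$. BQP and BPP denote classes of promise problems. The dual activation is $\hat\sigma(\rho)=\mathbb E[\sigma(X)\sigma(Y)]$ for standard Gaussians with correlation $\rho$. For a normalized activation, it is a power series with nonnegative coefficients that sum to one, with no constant term and with linear coefficient $1-\mu$~\cite{aak}. We have $\chi=\hat\sigma'(1)$.

\begin{assumption}
\label{as:act}
The activation is normalized and $0<\mu<1$. There are $A\ge1$ and $\gamma\in(0,1]$ such that $|\hat\sigma'(\rho)-\hat\sigma'(\rho')|\le A|\rho-\rho'|^\gamma$ on $[-1,1]$. Both $\hat\sigma$ and $\hat\sigma'$ can be evaluated to $b$ bits in time $\poly(b)$.
\end{assumption}

Normalized erf and ReLU satisfy this assumption. Their duals are $\arcsin(2\rho/3)/\arcsin(2/3)$ and $[\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho-1]/(\pi-1)$.

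Let $Q$ average a function on $\mathbb Z_P^2$ over $3\times3$ neighbourhoods. Given $\Sigma_0:\mathbb Z_P^2\to[-1,1]$, set $\Theta_0=\Sigma_0$ and
\begin{align}
\label{eq:rec}
\Sigma_l=\hat\sigma(Q\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\hat\sigma'(Q\Sigma_{l-1})\,Q\Theta_{l-1}.
\end{align}
Write $Z_l=\sum_{h=0}^l\chi^h$ and $\vartheta[\Sigma_0]=\Theta_L/Z_L$. Let $\mathcal T=\{0\}$ for the dense readout and $\mathcal T=\mathbb Z_P^2$ for pooling. The NTK~\cite{arora}, divided by $Z_L$, is
\begin{align}
k(x,x')=\frac1{P^2}\sum_{\tau\in\mathcal T}\sum_{a\in\mathbb Z_P^2}\vartheta[\Sigma_0^\tau](a),\qquad \Sigma_0^\tau(p)=x(p)\cdot x'(p+\tau).
\end{align}
The division does not change Eq.~\ref{eq:pred}.

\begin{remark}
\label{rem:basic}
The following facts come directly from the power series and Eq.~\ref{eq:rec}.
\begin{enumerate}
\item We have $|\hat\sigma(\rho)|\le\hat\sigma(|\rho|)\le|\rho|$ and $|\hat\sigma'(\rho)|\le\hat\sigma'(|\rho|)\le\chi$. Hence $|\Sigma_l|\le1$ and $|\Theta_l|\le Z_l$. Also $\vartheta[1]=1$.
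\item Since $\mu>0$, we have $\chi>1$, $\hat\sigma(1/2)<1/2$ and $\hat\sigma'(1/2)<\chi$.
\item If $\Sigma_0\ge0$, then $\Theta_L\ge\Sigma_L\ge(1-\mu)^LQ^L\Sigma_0\ge0$.
\item For each $a$, $\vartheta[\Sigma_0^0](a)$ is a positive semidefinite kernel in $(x,x')$, by the Schur product theorem.
\item The kernel can be evaluated to $b$ bits in time $\poly(b,L,P,d)$. Errors in $\Sigma_l$ grow by at most a factor $\chi$ per layer, and $\hat\sigma'$ is never iterated.
\end{enumerate}
\end{remark}

A pooled network identifies an image with its translates, so separation must take shifts into account.

\begin{definition}[Separation]
For $0<\delta\le1/2$, a training set is $\delta$-separated if $|P^{-2}\sum_px_i(p)\cdot x_j(p+\tau)|\le1-\delta$ for all $i,j$ and $\tau\in\mathcal T$ with $(j,\tau)\ne(i,0)$.
\end{definition}

\subsection{Distance measured in layers}

For a distribution $\alpha$ on $\{-1,0,1\}^2$, let $\bar\alpha$ be its mean and let $\KL(\alpha)=\sum_\beta\alpha_\beta\log(9\alpha_\beta)$. The set $\{\bar\alpha:\KL(\alpha)\le\log\chi\}$ is compact and convex, has the symmetries of the square, and contains a neighbourhood of zero. It is therefore the unit ball of a norm $|\xi|_\sigma$ that is nondecreasing in $|\xi_1|$ and $|\xi_2|$.

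The function $I(u)$ is the least relative entropy, with respect to the uniform distribution, of a distribution on $\{-1,0,1\}$ with mean $u$. By subadditivity of entropy, the least $\KL(\alpha)$ with $\bar\alpha=(u,u)$ is $2I(u)$. Thus $|(1,1)|_\sigma=1/v$, and symmetry and convexity give
\begin{align}
\label{eq:norm}
\frac{|\xi_1|+|\xi_2|}{2v}\le|\xi|_\sigma\le\frac{|\xi|_\infty}{v}.
\end{align}
Let $\dist$ be the induced metric on the real torus $(\mathbb R/P\mathbb Z)^2$. It is geodesic and has diameter $L_*=P/(2v)$.

We will use the method of types~\cite{cover}. A walk of $t$ independent uniform steps in $\{-1,0,1\}^2$ has at most $(t+1)^9$ possible empirical step distributions. Each such distribution $\alpha$ occurs with probability between $(t+1)^{-9}e^{-t\KL(\alpha)}$ and $e^{-t\KL(\alpha)}$.

\subsection{Bounding the NTK on both sides of the front}

\begin{lemma}[Ahead of the front]
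\label{lem:ahead}
There is a constant $C_1$ with the following property. Let $0<\eta\le1/2$ and $\Delta\ge C_1\log(P/\eta)$. If $\Sigma_0$ and $\Sigma_0'$ agree outside a set $D$ with $\dist(a,D)\ge L+\Delta$, then $|\vartheta[\Sigma_0](a)-\vartheta[\Sigma_0'](a)|\le\eta$.
\end{lemma}

\begin{proof}
We may assume that $D$ is nonempty, so that $L\le L_*=O(P)$. Suppose $|\bar\alpha|_\sigma>1$. For $1/|\bar\alpha|_\sigma<s\le1$, mix $\alpha$, with weight $s$, and the uniform distribution. The mean of the mixture is outside the unit ball, so convexity gives $s\KL(\alpha)>\log\chi$. Hence $\KL(\alpha)\ge|\bar\alpha|_\sigma\log\chi$. An $L$-step walk from $a$ to $D$ has $|\bar\alpha|_\sigma\ge1+\Delta/L$, and therefore
\begin{align}
E:=2\chi^L(Q^L1_D)(a)\le2(L+1)^9\chi^{-\Delta}.
\end{align}
Since $\hat\sigma$ is $\chi$-Lipschitz, $e_l:=|\Sigma_l-\Sigma_l'|\le2\chi^lQ^l1_D$. Eq.~\ref{eq:rec} gives
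\begin{align}
|\Theta_l-\Theta_l'|\le e_l+AZ_{l-1}(Qe_{l-1})^\gamma+\chi Q|\Theta_{l-1}-\Theta_{l-1}'|.
\end{align}
Unroll this inequality. Jensen's inequality gives $Q^{L-l}[(Qe_{l-1})^\gamma](a)\le E^\gamma$, and $\chi^{L-l}Z_{l-1}\le Z_L$. We obtain $|\Theta_L-\Theta_L'|(a)/Z_L\le(L+1)E+ALE^\gamma$, which is at most $\eta$ for large $C_1$.
\end{proof}

\begin{lemma}[Behind the front]
\label{lem:behind}
There is a constant $C_2$ with the following property. Let $0<\delta,\eta\le1/2$ and $\Delta\ge C_2\log(P/\delta\eta)$. If some pixel $p$ has $|Q\Sigma_0(p)|\le1-\delta$ and $\dist(a,p)\le L-\Delta$, then $|\vartheta[\Sigma_0](a)|\le\eta$.
\end{lemma}

\begin{proof}
Lift all functions to $\mathbb Z^2$, so that $p=0$ and $\ell:=|a|_\sigma=\dist(a,p)=O(P)$. Put $u_l=1-|\Sigma_{l+1}|$ and $F(u)=1-\hat\sigma(1-u)$. The function $F$ is increasing and concave, with $F(u)\ge u$. By Remark~\ref{rem:basic},
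\begin{align}
u_0(0)\ge\delta,\qquad u_{l+1}\ge F(Qu_l).
\end{align}

\emph{Step 1: arrival.} We find $t\le\ell$ and $\xi$ with $|\xi-a|_\infty=O(1)$ such that $u_t(\xi)\ge\delta P^{-O(1)}$. If $\ell\le100$, take $t=0$ and $\xi=0$. Otherwise choose $\alpha^*$ with mean $a/\ell$ and $\KL(\alpha^*)\le\log\chi$. Define
\begin{align}
N_\beta=\lfloor\ell\alpha^*_\beta\rfloor,\qquad t=\sum_\beta N_\beta,\qquad\alpha=N/t,\qquad\xi=t\bar\alpha .
\end{align}
Then $|\xi-a|_\infty\le9$ and $\|\alpha-\alpha^*\|_1=O(1/t)$. The modulus of continuity of $x\log x$ gives $\Gamma:=\KL(\alpha)\le\log\chi+O(\log t/t)$.

Give the step $\beta$ the score $\log(9\alpha_\beta)\in[-\infty,\infty)$. Call a walk \emph{fast} if, for every $j$, its first $j$ scores sum to at least $j\Gamma$. Let $p_l(\xi')$ be the probability that a uniform $l$-step walk from zero is fast and ends at $\xi'$. Clearly $p_l\le Qp_{l-1}$. The exponential of a score has mean one, so Markov's inequality gives $p_l\le e^{-l\Gamma}$.

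Let $\epsilon=\delta(At)^{-1/\gamma}$. Assumption~\ref{as:act} gives $F(u)\ge\chi(1-1/t)u$ on $[0,\epsilon]$. The functions
\begin{align}
\underline u_l=\epsilon\,(1-1/t)^l\min(\chi,e^\Gamma)^l\,p_l
\end{align}
are at most $\epsilon$, so they satisfy $\underline u_l\le\chi(1-1/t)Q\underline u_{l-1}\le F(Q\underline u_{l-1})$. By induction, $\underline u_l\le u_l$.

A $t$-step walk with empirical distribution $\alpha$ ends at $\xi$ and has total score exactly $t\Gamma$. One of its cyclic shifts is fast: start just after a minimum of the partial sums of the scores less $\Gamma$ per step. Hence $p_t(\xi)\ge(t+1)^{-10}e^{-t\Gamma}$. Since $\min(\chi,e^\Gamma)^te^{-t\Gamma}\ge t^{-O(1)}$, the claim follows.

\emph{Step 2: saturation.} By concavity, $F(u)\ge\chi_1u$ on $[0,1/2]$, where $\chi_1=2F(1/2)>1$. Fix an integer $b$ such that $\chi_2:=\chi_1[(1+2\cos(\pi/2b))/3]^2>1$. Let $\varphi(\xi')=\cos(\pi\xi_1'/2b)\cos(\pi\xi_2'/2b)$ for $|\xi'|_\infty\le b$, and let $\varphi=0$ elsewhere. Then $\chi_1Q\varphi\ge\chi_2\varphi$. Thus, for $s\le1/2$, the bound $u_l\ge s\varphi(\cdot-a')$ implies $u_{l+1}\ge\min(1/2,\chi_2s)\varphi(\cdot-a')$.

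Let $|a'-a|_\infty\le j$. Step 1 and the inequality $u_{l+1}\ge Qu_l$ give such a bound at time $t+j+O(1)$, with $s=9^{-j}\delta P^{-O(1)}$. Therefore $|\Sigma_l(a')|\le1/2$ for all $l\ge\ell+O(j+\log(P/\delta))$.

\emph{Step 3: decay.} Let $\chi_0=\max(1,\hat\sigma'(1/2))<\chi$, and choose $j=O(\log(1/\eta))$ with $(j+1)(\chi_0/\chi)^j\le\eta$. For large $C_2$, Step 2 applies to all $l\ge L-j$ and all $a'$ with $|a'-a|_\infty\le j$. Unrolling the last $j$ layers of Eq.~\ref{eq:rec} gives $|\Theta_L(a)|\le(j+1)\chi_0^jZ_{L-j}$. Since $Z_L\ge\chi^jZ_{L-j}$, this is at most $\eta Z_L$.
\end{proof}

\section{Algorithms for prediction}
\label{sm:alg}

\subsection{Quantum algorithm}

\begin{definition}[Admissible instance]
\label{def:adm}
An instance consists of a training set, a test image, a depth, a symmetric sparsity pattern containing the diagonal, and a number $k_{\max}$. Let $\tilde K$ be $K$ with the entries outside the pattern set to zero. The instance is \emph{$\Lambda$-admissible} if $\log n$, $P$, $L$, $d$ and the bit length of a pixel are at most $\Lambda$, and:
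\begin{enumerate}
\item the pattern has at most $\Lambda$ entries per row, and $\|K-\tilde K\|\le1/n$;
\item the spectrum of $K$ lies in $[1/\Lambda,\Lambda]$;
\item $k_{\max}\ge\max(\|\kk\|_\infty,2^{-\Lambda})$, and the post-selection probability $\|\kk\|^2/(nk_{\max}^2)$ is at least $1/\Lambda$;
\item $\omega\ge1/\Lambda$.
\end{enumerate}
The task is to output the sign of $\kk^TK^{-1}\yy$. A query to $i$ returns $x_i$, $y_i$ and row $i$ of the pattern. Queries are answered by a memory that can be accessed in superposition, or by a given Boolean circuit. In the second case we call the instance \emph{circuit-generated}, and $\Lambda$ is given in unary.
\end{definition}

The next lemma is the algorithm of Ref.~\cite{znl}, with each kernel element computed by reading the two images.

\begin{lemma}[Sparsified NTK algorithm]
\label{lem:quantum}
A quantum computer solves $\Lambda$-admissible instances with bounded error using $\poly(\Lambda)$ queries and gates.
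\end{lemma}

\begin{proof}
If $n<8\Lambda^2$, solve the system directly. Otherwise $\|\tilde K^{-1}\|\le2\Lambda$, so $\|\tilde K^{-1}\yy-K^{-1}\yy\|\le\|K^{-1}\yy\|/(4\Lambda)$. Sparsification thus changes the prediction by at most a quarter of its magnitude.

A controlled rotation prepares a state whose flagged component is $\kk/(\sqrt nk_{\max})$. The linear combination of unitaries of Ref.~\cite{cks} implements $\tilde K^{-1}/B$ as a block of a unitary, for a known positive $B=\poly(\Lambda)$, to any inverse polynomial error at polynomial cost. A Hadamard test then estimates $\kk^T\tilde K^{-1}\yy/(Bnk_{\max})$. By conditions 2 to 4, this number has magnitude at least $1/\poly(\Lambda)$.
\end{proof}

\subsection{Networks that are too shallow or too deep}

\begin{lemma}[Shallow networks]
\label{lem:shallow}
If all pixel vectors have nonnegative entries, then the condition number satisfies $\kappa(K)\ge n(1-\mu)^L/(dZ_L)\ge ne^{-O(L)}/d$.
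\end{lemma}

\begin{proof}
A sum of $N$ nonnegative unit vectors in $\mathbb R^d$ has squared norm at least $N^2/d$. With $X(p)=\sum_ix_i(p)$, Remark~\ref{rem:basic} therefore gives, for either readout,
\begin{align}
\one^TK\one\ge\frac{(1-\mu)^L}{Z_LP^2}\sum_{\tau\in\mathcal T}\sum_pX(p)\cdot X(p+\tau)\ge\frac{(1-\mu)^L}{Z_L}\,\frac{|\mathcal T|n^2}{d}.
\end{align}
Now use $\lambda_{\max}\ge\one^TK\one/n$ and $\lambda_{\min}\le K_{11}\le|\mathcal T|$.
\end{proof}

\begin{theorem}[Classical algorithm above the critical depth]
\label{thm:easy}
Under Assumption~\ref{as:act} there is a constant $C$ with the following property. If a training set of size $n\ge2$ is $\delta$-separated and $L\ge L_*+C\log(nP/\delta)$, then $\|K-I\|\le1/n$. For any test image with $\omega\ge\omega_0>0$, a classical algorithm given $\omega_0$ finds the sign of the prediction with probability at least $2/3$ after reading $O(1/\omega_0^2)$ examples. On $\Lambda$-admissible instances it takes time $\poly(\Lambda)$.
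\end{theorem}

\begin{proof}
Take $\Sigma_0(p)=x_i(p)\cdot x_j(p+\tau)$ with $(j,\tau)\ne(i,0)$. Values of $Q\Sigma_0$ at horizontally or vertically adjacent pixels differ by at most $2/3$. If they all exceeded $1-\delta\ge1/2$ in magnitude, they would all have the same sign, and their mean would violate separation. So some pixel has $|Q\Sigma_0(p)|\le1-\delta$. Every $a$ is within distance $L_*$ of that pixel. Lemma~\ref{lem:behind} with $\eta=(nP)^{-2}$, together with $\vartheta[1]=1$, bounds each entry of $K-I$ by $n^{-2}$. Hence $\|K-I\|\le1/n$.

If $n<8/\omega_0$, read the whole training set. Otherwise the unit vectors along $K^{-1}\yy$ and $\yy$ differ by at most $4/n\le\omega_0/2$. For uniform $i$, the variable $Y=k(x_*,x_i)y_i$ then has a mean of the correct sign, and
\begin{align}
\frac{|\mathbb EY|}{\sqrt{\mathbb EY^2}}=\frac{|\kk^T\yy|}{\|\kk\|\sqrt n}\ge\frac{\omega_0}2 .
\end{align}
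By Chebyshev's inequality, $\lceil48/\omega_0^2\rceil$ samples estimate $\mathbb EY$ to within $|\mathbb EY|/2$ with probability at least $2/3$. On admissible instances the quantity whose sign is sought has magnitude at least $2^{-O(\Lambda)}$, so $O(\Lambda)$ bits of precision suffice.
\end{proof}

\section{Quantum circuits as three-way tables}
\label{sm:table}

We use circuits $U=U_T\cdots U_1$ on $q\ge2$ qubits, with $T\ge1$ and $U_t=H_1H_2\Pi_t$. Here $H_1,H_2$ are Hadamard gates on the first two qubits. The matrix $\Pi_t$ is a signed permutation, $(\Pi_t\psi)(b)=\varsigma_t(b)\psi(\pi_t(b))$, with $\pi_t$ and $\pi_t^{-1}$ computable in time $\poly(q)$. Since $(H_1H_2)^2=I$, a constant number of these steps implements any such signed permutation, or Hadamard gates on any two qubits. Define
\begin{align}
\Phi=\langle+|^{\otimes q}\,U\,|+\rangle^{\otimes q},
\end{align}
and fix a threshold $\theta\in[0,1]$ that is a multiple of $2^{-q}$.

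A \emph{table} is a finite set $S$ of triples $z=(z_1,z_2,z_3)$, called cells. A \emph{$j$-line} is a maximal set of cells that agree outside coordinate $j$. Let $(J_j)_{zz'}=1$ if $z$ and $z'$ lie on the same $j$-line, including when $z=z'$, and let it be zero otherwise.

\begin{lemma}[Encoding a circuit]
\label{lem:table}
There are a table $S$ with $(32T+31)2^q$ cells, a vector $\mathbf c\in\mathbb R^S$ and labels $\yy_S\in\{\pm1\}^S$ such that:
\begin{enumerate}
\item Lines in directions $1,2,3$ have at most $4,2,2$ cells, and $J_1\mathbf c=4\cdot\one$, $J_2\mathbf c=J_3\mathbf c=2\cdot\one$.
\item $J_1+J_2+J_3\succeq\Omega(T^{-2})\,I$.
\item $\mathbf c^T\yy_S=16\cdot2^q(\Phi-\theta)$, $\one^T\yy_S=-2^q$ and $\|\mathbf c\|^2=O(T2^q)$.
\item The cells have names and labels that do not depend on the gates. From its name, one can efficiently compute a cell's coordinates and the other cells on its lines. The coordinates have $O(q+\log T)$ bits. The computation reads at most two values of the signs $\varsigma_t$, at locations that do not depend on the signs.
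\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Linear equations.} Take the set of variables $V=\{0,\dots,T\}\times\{0,1\}^q\times\{\pm1\}$. We define eight partitions $\mathcal P_0,\dots,\mathcal P_7$ of $V$ into blocks of size four.

For each of the three nonzero strings $b'$ supported on the first two bits, take the partition into blocks $\{t\}\times\{b,b\oplus b'\}\times\{\pm1\}$. These are $\mathcal P_0,\mathcal P_1,\mathcal P_2$. Set $\mathcal P_3=\mathcal P_0$.

Let $b^{j\to u}$ denote $b$ with bit $j$ replaced by $u$. For $t\ge1$, define the gate block $B(t,b,s)$ to consist of the four variables
\begin{align}
\big(t,\;b^{1\to u},\;(-1)^{ub_1}s\big),\qquad\big(t-1,\;\pi_t(b^{2\to u}),\;-(-1)^{ub_2}\varsigma_t(b^{2\to u})s\big),\qquad u\in\{0,1\}.
\end{align}
Fix $t$ and the parity $b_1\oplus b_2$. A variable at time $t-1$ or $t$ then determines $u$, $b$ and $s$ uniquely, so these blocks partition the two time slices. The four choices of the parities of $t$ and $b_1\oplus b_2$ give $\mathcal P_4,\dots,\mathcal P_7$, where any uncovered time slice is filled with blocks of $\mathcal P_0$.

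A function of the form $g(t,b,s)=s\psi_t(b)$ sums to zero on the blocks of $\mathcal P_0,\dots,\mathcal P_3$. On $B(t,b,s)$, its sum is
\begin{align}
\label{eq:gate}
s\sqrt2\,(H_1\psi_t-H_2\Pi_t\psi_{t-1})(b)=s\sqrt2\,\big[H_1(\psi_t-U_t\psi_{t-1})\big](b).
\end{align}
In particular, all block sums vanish for the history $g^*(t,b,s)=s\,(U_t\cdots U_1\one)(b)$.

We also need a stability estimate. Suppose $g$ vanishes on $V_{\rm in}=\{(0,b,+1)\}$, and let $\rho^2$ be the sum of its squared block sums. Write $g(t,b,s)=\phi_t(b)+s\psi_t(b)$. The first three partitions give all pairwise sums of $2\phi_t$ within groups of four strings, so $\|\phi\|=O(\rho)$. The block sums of $s\psi_t(b)$ therefore also have norm $O(\rho)$, and Eq.~\ref{eq:gate} gives $\sum_t\|\psi_t-U_t\psi_{t-1}\|^2=O(\rho^2)$. Since $\psi_0=-\phi_0$ and each $U_t$ is orthogonal, $\|\psi_t\|=O(\sqrt T\rho)$ for every $t$. Hence
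\begin{align}
\label{eq:stable}
\|g\|=O(T\rho).
\end{align}

\emph{The table.} Following Ref.~\cite{deloera}, we represent each variable by a cycle of cells. For $\nu\in V$, $i\in\mathbb Z_8$ and $e\in\{0,1\}$, the cell named $(\nu,i,e)$ has coordinates
\begin{align}
z_1=\nu,\qquad z_2=(i,\text{ the block of }\mathcal P_i\text{ containing }\nu),\qquad z_3=i+e\bmod8 .
\end{align}
The $1$-lines are $\{(\nu,i,e):\nu\in B\}$ for $B\in\mathcal P_i$. The $2$-lines are $\{(\nu,i,1),(\nu,i+1,0)\}$, and the $3$-lines are $\{(\nu,i,0),(\nu,i,1)\}$. The vector
\begin{align}
\mathbf c(\nu,i,e)=1-(-1)^eg^*(\nu)
\end{align}
has line sums $4$, $2$ and $2$ respectively. It vanishes on the cells $(\nu,0,0)$ with $\nu\in V_{\rm in}$. Delete those cells, and let $S$ be the remaining $16|V|-2^q$. This proves parts 1 and 4.

For part 2, extend $\mathbf f\in\mathbb R^S$ by zero on the deleted cells. The number $\rho^2=\mathbf f^T(J_1+J_2+J_3)\mathbf f$ is the sum of its squared line sums. Put $g(\nu)=\mathbf f(\nu,0,0)$, which vanishes on $V_{\rm in}$. The sixteen cells of $\nu$ form a cycle whose edges are $2$-lines and $3$-lines. Going around these cycles gives $\mathbf f(\nu,i,e)=(-1)^eg(\nu)+\mathbf f'(\nu,i,e)$ with $\|\mathbf f'\|=O(\rho)$. The $1$-lines now show that the block sums of $g$ have norm $O(\rho)$. By Eq.~\ref{eq:stable}, $\|\mathbf f\|=O(T\rho)$.

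For part 3, mark all variables $(T,b,+1)$ and the first $\theta2^q$ variables $(0,b,-1)$. Give the cell $(\nu,i,e)$ the label $-(-1)^e$ if $\nu$ is marked, and $(-1)^i$ otherwise. A marked variable contributes $16g^*(\nu)$ to $\mathbf c^T\yy_S$, and an unmarked one contributes zero. The total is $16\cdot2^q(\Phi-\theta)$. Before the deletion the labels sum to zero, and the deleted cells have label $+1$, so $\one^T\yy_S=-2^q$. Finally, $\|g^*\|^2=|V|$ gives $\|\mathbf c\|^2=32|V|$.
\end{proof}

\section{Datasets}
\label{sm:data}

We now realize the table with images. Each pixel is one of three orthonormal vectors, called red, green and blue. Given $0<\varepsilon\le1$ and an even $P$, let $M$ be the least power of two above $C_0P^2T^3/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. Set
\begin{align}
n=|S|M^3=2^q\poly(T,P,1/\varepsilon).
\end{align}

\begin{theorem}[Universality below the critical depth]
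\label{thm:hard}
Under Assumption~\ref{as:act} there is a constant $C$ with the following property, for either readout. Let $U$ and $\theta$ be as in Section~\ref{sm:table}, with $|\Phi-\theta|\ge\varepsilon$, and suppose
\begin{align}
C\log n\le L\le L_*-C\log n .
\end{align}
Then there is a $P^{-2}$-separated training set of $n$ three-colour images such that, for the all-blue test image:
\begin{enumerate}
\item A pattern with $O(M)$ entries per row gives $\|K-\tilde K\|\le1/n$, and the spectrum of $K$ lies in $[1/(2P^2),9M]$.
\item The entries of $\kk$ are all equal and are at least $2^{-O(L)}$.
\item The prediction has the sign of $\Phi-\theta$, and $\omega=\Omega(\varepsilon/(TP^2M))$.
\item Replacing $K$ by its diagonal gives a negative prediction for every $U$.
\end{enumerate}
Each image, label and row of the pattern is computable in time $\poly(q,T,P,1/\varepsilon)$. Each image depends on at most two values of the signs $\varsigma_t$. The labels and the pattern depend on none.
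\end{theorem}

Since $P^2\le n$, taking $C\ge16/\mu$ ensures $L\ge L_{\rm conv}$. The rest of this section proves the theorem.

\subsection{Layout of the images}

Training examples are indexed by $(z,r)$, where $z\in S$ and $r=(r_1,r_2,r_3)$ consists of three strings of $\log_2M$ bits. The label is $\yy_S(z)$. We call $(z_j,r_j)$ the $j$th \emph{register}.

Partition the torus into rectangular tiles with sides between $h$ and $2h$. Here $h=O(\log n)$ is larger than the combined bit length of a tile's index and all three registers. Put $\eta=n^{-3}P^{-2}$. Choose an integer $\Delta=O(\log n)$ with $\Delta\ge4h/v$, large enough for Lemma~\ref{lem:ahead} and for Lemma~\ref{lem:behind} with $\delta=1/9$. Tiles have diameter at most $\Delta/2$ by Eq.~\ref{eq:norm}. For large $C$,
\begin{align}
\label{eq:range}
2\Delta\le L\le L_*-40\Delta .
\end{align}
In particular $P\ge h$, so the tiling exists.

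Let $a_0,a_1,a_2,a_3$ be the points of $\{0,P/2\}^2$. For each tile and each $j\in\{1,2,3\}$, compute the distance from $a_j$ to the tile's corner to within $\Delta/2$. This is a convex problem in fixed dimension, and a grid search solves it in time $\poly(P)$. Call the tile a \emph{$j$-copy tile} if the estimate is at least $L+2\Delta$, and a \emph{$j$-address tile} if it is at least $L+7\Delta$. Every $j$-address tile is a $j$-copy tile.

\begin{lemma}[Geometry of the tiles]
\label{lem:geom}
For $j\in\{1,2,3\}$ and any pixel $a$:
\begin{enumerate}
\item Every $j$-copy tile is at distance at least $L+\Delta$ from $a_j$.
\item If the $\ell_\infty$ distance from $a$ to $a_j$ is at least $P/4$, then some $j$-address tile lies entirely within distance $L-\Delta$ of $a$.
\item If some $j$-address tile is at distance less than $L+\Delta$ from $a$, then some $j$-copy tile lies entirely within distance $L-\Delta$ of $a$.
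\end{enumerate}
\end{lemma}

\begin{proof}
The estimate for a tile is within $\Delta$ of $\dist(p,a_j)$ for every point $p$ of the tile. This gives part 1.

For part 2, use symmetry to take $a_j=0$ and $a=(\xi_1,\xi_2)\in[P/4,P/2]\times[0,P/2]$. Let $\ell=L-2\Delta$, and define $p$ by $p_i=\min(\xi_i+v\ell,P/2)$. Then $\dist(a,p)\le\ell$. By Eqs.~\ref{eq:norm} and~\ref{eq:range},
\begin{align}
\dist(p,a_j)=|p|_\sigma\ge\frac{p_1+p_2}{2v}\ge\ell+\min\Big(\frac{L_*}4,\frac{L_*-\ell}2\Big)\ge L+8\Delta .
\end{align}
The tile containing $p$ is the required address tile.

For part 3, take a point $p$ of the address tile with $\dist(a,p)<L+\Delta$. It satisfies $\dist(p,a_j)\ge L+6\Delta$. Move from $p$ towards $a$ along a geodesic for a distance $3\Delta$, stopping if $a$ is reached. The resulting point is within $L-2\Delta$ of $a$ and at least $L+3\Delta$ from $a_j$. Its tile is the required copy tile.
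\end{proof}

The image of $(z,r)$ is drawn as follows. The top left pixel of each tile is blue. It is followed by seven binary fields at fixed offsets, with red for zero and green for one. The first field holds the tile's index. For each $j$, one field holds $r_j$ if the tile is a $j$-copy tile, and one holds $z_j$ if it is a $j$-address tile. Unused fields and all other pixels are red.

\subsection{Elements and eigenvalues of the NTK}

For these images, $\Sigma_0^\tau=1-1_D$, where $D$ is the set of mismatched pixels. At a mismatch, $|Q\Sigma_0^\tau|\le8/9$. Lemma~\ref{lem:behind} and Remark~\ref{rem:basic} therefore give
\begin{align}
\label{eq:seen}
0\le\vartheta[1-1_D](a)\le\eta\qquad\text{whenever }\dist(a,D)\le L-\Delta .
\end{align}

If $\tau\ne0$, every tile contains a mismatch. Indeed, its blue corner is compared either with a pixel of another colour or with the corner of a tile that has a different index. Thus the nonzero shifts contribute at most $(P^2-1)\eta$ to any entry of $K$. Distinct examples also have a mismatch at $\tau=0$, so the training set is $P^{-2}$-separated.

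Let $K^0$ be the contribution of $\tau=0$. Its entries are $w(D):=P^{-2}\sum_a\vartheta[1-1_D](a)\in[0,1]$. We record three properties.

\emph{At least two registers differ.} If register $j$ differs, every $j$-address tile contains a mismatch. Each $a$ has $\ell_\infty$ distance less than $P/4$ from at most one $a_j$. Lemma~\ref{lem:geom}(2) and Eq.~\ref{eq:seen} give $w(D)\le\eta$.

\emph{Only register $j$ differs, and $r_j\ne r_j'$.} Write $D=D^{\rm copy}\cup D^{\rm addr}$ for the mismatches in the $r_j$ and $z_j$ fields. The first set depends only on $r_j\oplus r_j'$, so we may define $w_j(r_j\oplus r_j')=w(D^{\rm copy})$. We claim that
\begin{align}
|w(D)-w_j(r_j\oplus r_j')|\le\eta,\qquad w_j(r_j\oplus r_j')\ge\frac1{2P^2}.
\end{align}
For the first inequality, compare the terms at each $a$. If $\dist(a,D^{\rm addr})\ge L+\Delta$, use Lemma~\ref{lem:ahead}. Otherwise Lemma~\ref{lem:geom}(3) and Eq.~\ref{eq:seen} put both terms in $[0,\eta]$. For the second inequality, Lemmas~\ref{lem:geom}(1) and~\ref{lem:ahead} show that the term at $a_j$ is at least $1-\eta$, and the other terms are nonnegative.

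\emph{The strings $r$ and $r'$ are equal.} The entry is then a number $R_{zz'}$ that does not depend on $r$. As a principal submatrix of $K^0$, the matrix $R$ is positive semidefinite. Each row has at most six entries larger than $\eta$, so $\|R\|\le7$.

Define $K'$ to have entry $R_{zz'}$ when $r=r'$, entry $w_j(r_j\oplus r_j')$ in the second case above, and zero elsewhere. Every entry of $K-K'$ has magnitude at most $P^2\eta=n^{-3}$, so
\begin{align}
\label{eq:close}
\|K-K'\|\le n^{-2}.
\end{align}

Each example differs in at most one register from at most $8M$ examples, itself included. All other entries in its row of $K$ are at most $n^{-3}$. Hence $\|K\|\le9M$. Let the pattern retain every pair of examples that differ in at most one register for \emph{some} choice of the signs $\varsigma_t$. By Lemma~\ref{lem:table}(4), this symmetric pattern is efficiently computable, is independent of the signs, and has $O(M)$ entries per row. It gives $\|K-\tilde K\|\le n^{-2}$.

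For the smallest eigenvalue, Remark~\ref{rem:basic}(4) lets us keep only the position $a_0$ in $K^0$. Lemma~\ref{lem:geom}(2) applies to $a_0$ for all three values of $j$. The kernel at that position thus has unit diagonal and off-diagonal entries at most $\eta$. It follows that $K^0\succeq P^{-2}(1-n\eta)I$, and so
\begin{align}
\label{eq:min}
K\succeq\frac I{2P^2},\qquad K'\succeq\frac I{2P^2}.
\end{align}
This proves part 1 of Theorem~\ref{thm:hard}.

\subsection{State preparation and readout}

All training images have the same blue pixels. For every shift, the function $\Sigma_0^\tau$ between the test image and a training image is therefore independent of the training image. Thus $\kk$ is constant, and Remark~\ref{rem:basic}(3) bounds its entries below by $(1-\mu)^L/(P^2Z_L)=2^{-O(L)}$. This proves part 2.

The matrix $K'$ preserves the space of vectors that do not depend on $r$. On that space it acts as the matrix $G$ of Eq.~\ref{eq:block}, with
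\begin{align}
W_j=\sum_{u\ne0}w_j(u)\in\Big[\frac{M-1}{2P^2},\,M\Big].
\end{align}
Since $R\succeq0$, Lemma~\ref{lem:table}(2) gives $\|G^{-1}\|=O(P^2T^2/M)$. Put $W=4W_1+2W_2+2W_3\le8M$. Lemma~\ref{lem:table}(1) gives $G\mathbf c=W\one+R\mathbf c$, so
\begin{align}
W\,\one^TG^{-1}\yy_S=\mathbf c^T\yy_S-(G^{-1}R\mathbf c)^T\yy_S=16\cdot2^q(\Phi-\theta)+O(2^qP^2T^3/M).
\end{align}
For large $C_0$, the error term is at most $8\cdot2^q\varepsilon$. Hence $\one^TK'^{-1}\yy=M^3\,\one^TG^{-1}\yy_S$ has the sign of $\Phi-\theta$ and magnitude at least $2^qM^2\varepsilon\ge4$.

By Eqs.~\ref{eq:close} and~\ref{eq:min}, replacing $K'$ by $K$ changes this number by at most $n(2P^2)^2n^{-2}\le1$. The sign is preserved, and
\begin{align}
\omega\ge\frac{2^qM^2\varepsilon/2}{2P^2n}=\frac{\varepsilon}{4P^2M(32T+31)}.
\end{align}
This proves part 3. Finally, $|K_{ii}-1|\le n^{-3}$ and $\one^T\yy=-2^qM^3$, so $\sum_iy_i/K_{ii}<0$. This proves part 4. The claims about computation follow from the layout and Lemma~\ref{lem:table}(4). \qed

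\section{Complexity of the quantum NTK}
\label{sm:complexity}

When $T$, $P$ and $1/\varepsilon$ are polynomial in $q$, the instances of Theorem~\ref{thm:hard} are $\polylog(n)$-admissible. For $k_{\max}$, take any upper bound on the common entry of $\kk$ that is within a factor of two.

\begin{corollary}[Phase transition]
\label{cor:phase}
Fix an activation satisfying Assumption~\ref{as:act}, either readout, and a rational $\lambda>0$. Consider admissible, circuit-generated, $\delta$-separated instances with $P\ge\log^2(n/\delta)$ and $L=\lceil\lambda P\rceil$. Prediction is BQP-complete if $\lambda<1/(2v)$, even for three-colour images. It is in BPP if $\lambda>1/(2v)$.
\end{corollary}

\begin{proof}
Membership in BQP is Lemma~\ref{lem:quantum}. Suppose $\lambda>1/(2v)$. Then $L-L_*=\Omega(P)$, while $\log(nP/\delta)=O(\sqrt P)$. Theorem~\ref{thm:easy} applies unless $P$ is bounded. In that case $n$ is bounded too, and the system can be solved directly.

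Suppose $\lambda<1/(2v)$. Every problem in BQP is decided with error at most $1/3$ by a polynomial-size circuit $\mathcal C$ of Hadamard, Toffoli and NOT gates acting on $|0\cdots0\rangle$~\cite{shi}. Let $\mathsf H$ apply a Hadamard gate to every qubit, and let $\mathsf Z$ multiply rejecting strings by $-1$. For $U=\mathsf H\mathcal C^{-1}\mathsf Z\mathcal C\mathsf H$, we have $\Phi=2\Pr[\text{accept}]-1$.

Pair each Hadamard gate with one on a single spare qubit. Their number is even, so $\Phi$ is unchanged, and the circuit now has the form of Section~\ref{sm:table}. Add idle qubits until $q\ge T$ and $q$ is large. Take $\theta=0$, $\varepsilon=1/3$ and $P=2q^3$. Then $\log n=O(q)$, while $L$ and $L_*-L$ are both $\Omega(q^3)$. Theorem~\ref{thm:hard} gives the reduction, with $\delta=P^{-2}$.
\end{proof}

The same reduction works for any efficiently computable $P\le\poly(q)$ and $L$ in the range of Theorem~\ref{thm:hard}.

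For data in memory we use Corollary 1.4 of Bansal and Sinha~\cite{bansal}. Fix $k\ge2$, and let $O_1,\dots,O_k$ be diagonal sign matrices on $q$ qubits. Let $\Phi$ be the amplitude defined above for $U=O_1\mathsf HO_2\cdots\mathsf HO_k$. A randomized algorithm that distinguishes $\Phi\ge2^{-5k}$ from $|\Phi|\le2^{-5k-1}$ with error at most $1/3$ must query $\Omega_k((2^q/q)^{1-1/k})$ diagonal entries.

\begin{corollary}[Unconditional speedup]
\label{cor:query}
Fix an activation satisfying Assumption~\ref{as:act}, either readout, and $\zeta>0$. For infinitely many $n$ there is a family of $\polylog(n)$-admissible instances with $P,L=\Theta(\log n)$ and $L\ge L_{\rm conv}$ that share their labels, test image and sparsity pattern. The sparsified NTK algorithm solves them with $\polylog n$ queries and gates. Every classical algorithm with error at most $1/3$ reads $\Omega(n^{1-\zeta})$ training images on some instance of the family.
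\end{corollary}

\begin{proof}
Choose an integer $k\ge2$ with $k>1/\zeta$, and a large even $q$. The circuit $O_1\mathsf HO_2\cdots\mathsf HO_k$ takes $T=O(kq)$ steps, and its input appears only in the signs $\varsigma_t$. Take $\varepsilon=2^{-5k-2}$ and $\theta=3\varepsilon$. Let $L=\lceil Cq\rceil$, and choose an even $P=\Theta(q)$ with $L_*\ge L+Cq$. Then $n=2^q\poly(q)$ and $\log n\le q$ for large $q$, so Theorem~\ref{thm:hard} applies.

The quantum bound is Lemma~\ref{lem:quantum}. Each classical read of a training example can be simulated with at most two queries to the matrices $O_j$, and the predicted label decides between the two cases for $\Phi$. The number of reads is therefore $\Omega((2^q/q)^{1-1/k})=\Omega(n^{1-\zeta})$.
\end{proof}

\end{document}
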